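# A Sparse Multiplier Method for Well-Conditioned Low-Rank Semidefinite Programs in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization stores a rank-$r$ solution of an $n\times n$ semidefinite program in $O(nr)$ numbers, but the Lagrange multiplier still has one entry for each of the $m$ constraints. For entrywise nonnegativity $m$ is of order $n^2$, and for triangle inequalities it is of order $n^3$. We remove this cost for well-conditioned linear semidefinite programs with fixed trace.

Suppose that some optimal dual slack has at most $r$ eigenvalues below $\gamma$. Let $\kappa$ measure the size of its multiplier relative to $\gamma$; for entrywise constraints, this is essentially the largest row sum divided by $\gamma$. Then $O(nr+n\kappa^2\log n)$ constraints determine the optimal value, and also the solution when it is unique. For $\kappa\le\sqrt n$, this count is optimal up to the logarithm. Given $r,\kappa,\gamma$, and under mild scaling conditions, a deterministic algorithm computes an $\varepsilon$-accurate primal–dual solution in time polynomial in the input size and $\log(1/\varepsilon)$. Its workspace is $O(nr+n\kappa^2\log n)$ words, each of length proportional to $\log(mn/\varepsilon)$ plus the input precision. The method descends a nonconvex dual potential whose second-order stationary points are both sparse and nearly optimal.

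## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n\ge2$. Given $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, we study the semidefinite program (SDP)

$$
v^*=\min_{X\in\mathcal D}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)\ge b,\qquad \mathcal D=\{X\succeq0:\operatorname{tr}X=1\},\tag{1.1}
$$

where $\mathcal A(X)_i=\langle A_i,X\rangle$. An equality is written as two inequalities. After scaling, this form covers relaxations of max-cut with cutting planes, of max-$K$-cut and of clustering, as well as the Lovász theta problem.

Our interest is in problems with a solution of small rank $r$ and with $m\gg nr$. The constraints are often given by a rule, such as $X\ge0$, and take no space to describe. The solution takes $O(nr)$ numbers. The multiplier is then by far the largest object in the computation. We ask whether (1.1) can be solved to high accuracy, in polynomial time, without storing anything of size $m$ or $n^2$.

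### 1.1. Literature review

Burer and Monteiro [5] apply the augmented Lagrangian method to the factorization $X=R^TR$. Wang, Deng, Liu and Wen [23], whose paper is our starting point, extend this approach to nonsmooth terms and general inequalities. They point out that elementwise conditions force their method to form $X$, and the corresponding multiplier is a full matrix. For max-cut they select a small set of triangle inequalities heuristically. Recent analyses of factorized [8] and convex [15] low-rank methods also maintain a multiplier in $\mathbb R^m$.

The storage-optimal methods of Yurtsever et al. [24] and Ding et al. [9] use $O(m+nr)$ numbers. Multiplicative weights methods [1] and the Gaussian sampling method of Shinde, Narayanan and Saunderson [21] can also avoid dense iterates, but their cost is polynomial in $1/\varepsilon$. We know of no earlier bound for problems with $m\ge n^2$ that combines nearly linear workspace with time polynomial in $\log(1/\varepsilon)$.

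The closest structural results concern spectral sparsification [3]. De Carli Silva, Harvey and Sato [7] use it to obtain sparse approximate solutions of certain SDPs. The discrepancy approach of Reis and Rothvoss [20], developed in [12, 14], can also preserve prescribed linear functionals exactly. Applied to a dense optimal multiplier, these techniques give existence statements close to Theorem 3.3, and we do not claim the sparsification phenomenon itself as new. They take the dense multiplier as input, however, and that is the object we cannot afford.

We borrow several other ideas. The averaging argument in Proposition 3.2 is of the kind used in discrepancy walks [14]. Deducing sparsity from the second-order conditions of a concave penalty is familiar from sparse regression [6]. Primal recovery uses approximate complementarity [9], and the pivoting rule is the maximal-volume rule [11]. Linear systems are known to be solvable in linear space [16].

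### 1.2. Our contribution

The main result is Theorem 3.7. Assume that an optimal dual slack has a spectral gap $\gamma$ after its $r$-th eigenvalue, and that its multiplier has relative size $\kappa$ (Assumption 2.1). Assume also that $\kappa\le n$ and $\|C\|_2\le n\kappa\gamma$, and that $r,\kappa,\gamma$ are given. We solve (1.1) in polynomial time with $O(nr+n\kappa^2\log n)$ words of workspace. The number of constraints and the accuracy affect the workspace only through the word length. We need no warm start, uniqueness, constraint nondegeneracy or error bound, and arbitrarily many constraints may be active.

The difficulty is that an iterative method must sparsify many times, and the errors accumulate. We avoid this with a single potential that decreases both when constraints are added and when they are removed. A weakly concave function of the multiplier is placed inside a convex spectral penalty. The concavity is too weak to create bad stationary points (Proposition 3.1). It is nevertheless strong enough to give negative curvature whenever the penalty is bounded and the support is large (Proposition 3.2).

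Under Assumption 2.1, the same potential yields an exactly optimal multiplier with $O(nr+n\kappa^2\log n)$ nonzeros (Theorem 3.3). Both $nr$ and $n\kappa^2$ are needed in this count, already for the constraint $X\ge0$ (Theorem 3.4).

### 1.3. Notation

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_\infty$ for the largest absolute row sum. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. The adjoint of $\mathcal A$ is $\mathcal A^*(y)=\sum_iy_iA_i$. The all-ones vector is $e$, and $A_{ij}=(e_ie_j^T+e_je_i^T)/2$. Constants in $O(\cdot)$ are absolute.

### 1.4. Organization

Section 2 defines the potential and the algorithm. Section 3 proves the sparsity and complexity results. Section 4 bounds $\kappa$ for two families of problems.

## 2. A sparse multiplier method

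### 2.1. Formulation and assumptions

We scale the constraints so that $\|A_i\|_F\le1$ and $|b_i|\le1$. The dual of (1.1), in the variable $w=(y,u)$, is

$$
\max\ b^Ty+u\quad\text{s.t.}\quad y\ge0,\qquad S(w):=C-\mathcal A^*(y)-uI\succeq0 .
$$

Put $\operatorname{gap}(w)=v^*-b^Ty-u$. For dual feasible $w$ and primal optimal $X^*$,

$$
\operatorname{gap}(w)\ge\langle S(w),X^*\rangle\ge0.\tag{2.1}
$$

As in [23], it is useful to set aside a small group of structural constraints, such as a fixed diagonal. These are the first $m_0\ge0$ constraints, and we do not try to remove them. The bounds in Section 1 are stated for $m_0=O(n)$.

**Assumption 2.1.** Problem (1.1) is feasible. There are an integer $1\le r<n$, numbers $\gamma>0$ and $\kappa\ge1$, and a dual feasible $w^*=(y^*,u^*)$ with zero gap and slack $S^*$, such that

$$
\lambda_{r+1}(S^*)\ge\gamma,\qquad \Big\|\sum_{i>m_0}y_i^*A_i^2\Big\|_2\le\kappa\gamma,\qquad \|y^*\|_1\le n\kappa\gamma .
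$$

By complementarity, every solution then has rank at most $r$. For the constraints $\langle A_{ij},X\rangle\ge0$ with multiplier matrix $Z=\sum y^*_{ij}A_{ij}$, the second norm equals $\|Z\|_\infty/2$ and $\|y^*\|_1\le n\|Z\|_\infty$. Throughout, we write

$$
s=m_0+nr+n\kappa^2\log n .
$$

In the construction and the proofs we divide $C$ by $\gamma$, so that $\gamma=1$.

### 2.2. A nonconvex dual potential

Set

$$
\beta=\lceil4\log n\rceil,\qquad \nu=\frac1{64\kappa},\qquad \theta=\frac{\nu}{128\beta},
$$

and define

$$
\varphi(t)=\frac1\beta\log\big(1+e^{\beta(1/2-t)}\big),\qquad \chi(t)=t+\frac{\theta t}{\theta+t}.
$$

The function $\varphi$ is positive, convex and decreasing, and

$$
\varphi(t)\ge\tfrac12-t,\qquad \varphi(-\tfrac14)\le1,\qquad n\varphi(\tfrac34)\le\tfrac12,\qquad \varphi''\le-\beta\varphi'.\tag{2.2}
$$

Hence $G\mapsto\operatorname{tr}\varphi(G)$ is convex, and it is decreasing in the semidefinite order. For $t\ge0$ we have $t\le\chi(t)\le2t$, $1\le\chi'(t)\le2$, and

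$$
\chi(t)-t\chi'(t)\le\tfrac12\chi(t),\qquad \chi''(t)\le-\frac1{4\theta}\ \text{ if }t\le\theta.\tag{2.3}
$$

For $y\ge0$ let

$$
N=\nu\sum_{i>m_0}\chi(y_i)A_i^2,\qquad G_1=S(w)-N,\qquad G_2=I-4N,
$$

$$
\Phi(w)=\frac1r\big(\operatorname{tr}\varphi(G_1)+\operatorname{tr}\varphi(G_2)\big)+\frac\nu n\sum_{i=1}^m\chi(y_i).
$$

The first trace limits the number of small eigenvalues of $S(w)$. The second keeps $N$ small, and the last term bounds $\|y\|_1$. For $\mu>0$ and $0<\alpha\le1/n$, define on $\{y\ge0,\ S(w)\succ0\}$

$$
H_\mu(w)=\frac{\operatorname{gap}(w)}\mu+\Phi(w),\qquad \Psi_\mu(w)=H_\mu(w)-\alpha\log\det S(w).
$$

The unknown value $v^*$ only adds a constant to $\Psi_\mu$. Finally, put

$$
k=\min\{n,128r\},\qquad s_0=m_0+2nk+\frac{32n}{\nu\theta}=O(s).
$$

### 2.3. Calculation details

Fix $w$ and write $S=S(w)$. A direction $d=(z,\upsilon)$ changes the slack by $E(d)=-\mathcal A^*(z)-\upsilon I$. Its local norm is

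$$
\|d\|_S=\|S^{-1/2}E(d)S^{-1/2}\|_F .
$$

We control this norm through only $nk$ linear functionals. Let $W$ be a symmetric rounding of $S^{-1}$ with $\frac12W\preceq S^{-1}\preceq2W$. Start from any set $J$ of $k$ indices, and exchange one index at a time while this more than doubles $\det W_{JJ}$. Order $J$ first and take the Cholesky factorization $W=FF^T$. Write $F=[F_1\ F_2]$, where $F_1$ has $k$ columns. Entries of $S$, $W$ and $F$ are recomputed when needed.

New constraints are chosen by minimizing

$$
\Gamma(d)=\max\big\{\nabla\Psi_\mu(w)^Td+\alpha,\ \ \|F^TE(d)F_1\|_{\max}-2\big\}\tag{2.4}
$$

over the polytope

$$
\mathcal P=\{(z,\upsilon):y+z\ge0,\ \|y+z\|_1+|\upsilon|\le Q\}.
$$

This polytope is the convex hull of the $m+2$ points $(Qe_i-y,0)$ and $(-y,\pm Q)$. Thus (2.4) is a matrix game with $2nk+1$ rows and $m+2$ columns.

The primal solution is recovered from a problem of order $k$. With $X=F_1YF_1^T$, it reads

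$$
\begin{aligned}
\min_{Y\succeq0,\ \operatorname{tr}Y\le1,\ t}\ t\quad\text{s.t.}\quad&\mathcal A(X)\ge b-te,\qquad|\operatorname{tr}X-1|\le t,\\
&\langle C,X\rangle\le b^Ty+u+t .
\end{aligned}\tag{2.5}
$$

### 2.4. The algorithm

The input is read-only, and workspace is counted in bits. Let $L\ge\log_2(mn/\varepsilon)$ also bound the binary length of each input number. The word *poly* denotes a quantity bounded by a fixed polynomial in $n,m,L$. We take

$$
\delta=(\varepsilon/n)^{c_1},\qquad \alpha=\frac1{c_2\,n\log(n/\delta)},\qquad Q=c_3\kappa n,
$$

with sufficiently large absolute constants $c_1,c_2,c_3$. The step length $t_0=1/\mathrm{poly}$ is fixed in the proof of Theorem 3.7. Tests are made, and iterates are rounded, to $O(L)$ bits.

**Algorithm 2.1 (sparse multiplier method).** Set $y=0$ and $\mu=4\kappa n$. Choose $u$ with $1\le\lambda_1(C)-u\le2$.

1. *Safeguard.* If $\lambda_1(S)<3\alpha\mu/8$, decrease $u$ by $\alpha\mu/4$.
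2. *Drop.* If $|\operatorname{supp}y|\ge s_0$, find $d=(z,0)$ with $\operatorname{supp}z\subseteq\operatorname{supp}y$, $\|z\|_\infty=1$ and $d^T\nabla^2\Psi_\mu d\le-1/(4n)$. Choose its sign so that $\nabla\Psi_\mu^Td\le0$. Move to $w+td$ with the largest $t\le t_0$ that keeps $y\ge0$, and go to 1.
3. *Add.* Minimize $\Gamma$ over $\mathcal P$ within $\alpha/4$, using at most $2nk+2$ vertices. Evaluate $\Gamma(d)$ within $\alpha/8$. If the result is at most $3\alpha/8$, move to $w+t_0d$ and go to 1.
4. *Update.* If $14\mu>\delta$, halve $\mu$ and go to 1.
5. *Recover.* Solve (2.5) within $\delta$. Return $w$ and a rounded factor $R\in\mathbb R^{k\times n}$ of $F_1YF_1^T$.

## 3. Theoretical analysis

### 3.1. Properties of the potential

We first show that the concave terms do not obstruct descent.

**Proposition 3.1.** *Let Assumption 2.1 hold. Suppose that $y\ge0$, $S=S(w)\succ0$ and $H_\mu(w)\ge14$. Put $T=\operatorname{tr}(S^{-1}S^*)$ and $d^\circ=(w^*-w)/(n+T)$. Then*

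$$
\nabla\Psi_\mu(w)^Td^\circ\le-\alpha,\qquad\|d^\circ\|_S\le1 .
$$

*Proof.* Let $\hat\chi_i=\chi(y_i)+\chi'(y_i)(y_i^*-y_i)$. By (2.3), $\hat\chi_i\le\frac12\chi(y_i)+2y_i^*$. Therefore

$$
\hat N:=\nu\sum_{i>m_0}\hat\chi_iA_i^2\preceq\tfrac12N+\tfrac1{32}I,\qquad \frac\nu n\sum_i\hat\chi_i\le\frac\nu{2n}\sum_i\chi(y_i)+\tfrac1{32}.\tag{3.1}
$$

The linearizations of $G_1$ and $G_2$ at $w$, evaluated at $w^*$, are $\hat G_1=S^*-\hat N$ and $\hat G_2=I-4\hat N$. Substituting $N=(I-G_2)/4$ in (3.1) gives

$$
\hat G_1\succeq\tfrac18G_2+\tfrac78S',\qquad \hat G_2\succeq\tfrac12G_2+\tfrac12\cdot\tfrac34I,\qquad S':=\tfrac87\big(S^*-\tfrac5{32}I\big).
$$

All eigenvalues of $S'$ are at least $-1/4$, and all but at most $r$ of them are at least $3/4$. So $\operatorname{tr}\varphi(S')\le r+\frac12$ by (2.2). Monotonicity and convexity now give

$$
\operatorname{tr}\varphi(\hat G_1)+\operatorname{tr}\varphi(\hat G_2)\le\tfrac58\operatorname{tr}\varphi(G_2)+2r .
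$$

By convexity, $\operatorname{tr}\varphi(G_j)+\langle\varphi'(G_j),\hat G_j-G_j\rangle\le\operatorname{tr}\varphi(\hat G_j)$. Together with (3.1), this yields

$$
\Phi(w)+\nabla\Phi(w)^T(w^*-w)\le\tfrac58\Phi(w)+3 .
$$

Along $w^*-w$, the gap has derivative $-\operatorname{gap}(w)$, and $-\log\det S$ has derivative $n-T$. Since $H_\mu\ge14$ and $\alpha n\le1$,

$$
\nabla\Psi_\mu(w)^T(w^*-w)\le-\tfrac38H_\mu(w)+3+\alpha(n-T)\le-\alpha(n+T).
$$

Finally, $\|w^*-w\|_S=\|S^{-1/2}S^*S^{-1/2}-I\|_F\le T+n$. ∎

We next show that a large support produces negative curvature. The bound is independent of $\mu$, even though $S$ becomes singular as $\mu\to0$.

**Proposition 3.2.** *Suppose that $y\ge0$, $S=S(w)\succ0$ and $\Phi(w)\le32$. Then $S$ has at most $k$ eigenvalues below $1/4$. If also $|\operatorname{supp}y|\ge s_0$, there is $z\ne0$ supported on $\operatorname{supp}y$ such that*

$$
z^T\nabla^2_{yy}\Psi_\mu(w)\,z\le-\|z\|_2^2/n .
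$$

*Proof.* Since $S\succeq G_1$, we have $\operatorname{tr}\varphi(S)\le32r$. Each eigenvalue below $1/4$ contributes more than $1/4$, which proves the first claim.

Let $\mathcal I=\{i>m_0:0<y_i\le\theta\}$. Since $\|y\|_1\le32n/\nu$, at most $32n/(\nu\theta)$ entries of $y$ exceed $\theta$. Hence $|\mathcal I|\ge2nk$. Let $\mathcal Z$ consist of those $z\in\mathbb R^{\mathcal I}$ for which $\mathcal A^*(z)$ annihilates all eigenvectors of $S$ with eigenvalue below $1/4$. This imposes at most $nk$ linear conditions, so $\dim\mathcal Z\ge|\mathcal I|/2$. On $\mathcal Z$, the second derivative of the barrier term is

$$
\alpha\|S^{-1/2}\mathcal A^*(z)S^{-1/2}\|_F^2\le\frac{16}n\|\mathcal A^*(z)\|_F^2 .
$$

For the spectral terms we use the Daleckii–Krein formula [4, Chapter V]. In an eigenbasis of $G$,

$$
\frac{d^2}{dt^2}\operatorname{tr}\varphi(G+tB)\Big|_{t=0}=\sum_{a,b}\frac{\varphi'(\lambda_a)-\varphi'(\lambda_b)}{\lambda_a-\lambda_b}B_{ab}^2,
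$$

where the quotient means $\varphi''(\lambda_a)$ if the eigenvalues coincide. By (2.2) and the monotonicity of $\varphi'$, the quotient is at most $-\beta(\varphi'(\lambda_a)+\varphi'(\lambda_b))$. The sum is therefore at most $2\beta\langle-\varphi'(G),B^2\rangle$.

Put $V_j=-\varphi'(G_j)\succeq0$. The partial derivatives of $G_1$ and $G_2$ in $y_i$ are $-B_i$ and $-B_i'$, where

$$
B_i=A_i+\nu\chi'(y_i)A_i^2,\qquad B_i'=4\nu\chi'(y_i)A_i^2 .
$$

As $\|A_i\|_2\le1$, both $B_i^2$ and $(B_i')^2$ are at most $2A_i^2$. Define

$$
\omega_i=\frac1n+\frac1r\langle V_1+4V_2,A_i^2\rangle,
$$

$$
q(z)=\frac{16}n\|\mathcal A^*(z)\|_F^2+\frac{2\beta}r\Big(\big\langle V_1,(\textstyle\sum_iz_iB_i)^2\big\rangle+\big\langle V_2,(\sum_iz_iB_i')^2\big\rangle\Big).
$$

The remaining terms in the chain rule involve $\chi''$, and they sum to $\nu\sum_i\chi''(y_i)\omega_iz_i^2$. Since $\nu/(4\theta)=32\beta$, (2.3) gives

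$$
z^T\nabla^2_{yy}\Psi_\mu\,z\le q(z)-32\beta\sum_i\omega_iz_i^2\qquad(z\in\mathcal Z).\tag{3.2}
$$

The form $q$ is positive semidefinite on $\mathbb R^{\mathcal I}$, and $q(e_i)\le8\beta\omega_i$. Its trace relative to the inner product with weights $\omega_i$ is thus at most $8\beta|\mathcal I|$. The same bound holds for its restriction to $\mathcal Z$. Hence some nonzero $z\in\mathcal Z$ has $q(z)\le16\beta\sum_i\omega_iz_i^2$. The claim follows from (3.2) and $\omega_i\ge1/n$. ∎

### 3.2. The number of constraints that matter

**Theorem 3.3.** *Under Assumption 2.1, there is a dual optimal solution with $O(s)$ nonzero multipliers. Consequently, all but $O(s)$ constraints of (1.1) can be deleted without changing the optimal value. If (1.1) has a unique solution, the $O(s)$ constraints can be chosen so that it remains the unique solution.*

*Proof.* Take $\alpha=1/n$. We have

$$
H_\mu\ge\frac{\operatorname{gap}}\mu+\frac\nu n\|y\|_1,\qquad |u|\le|v^*|+\|y\|_1+\operatorname{gap}.\tag{3.3}
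$$

So $H_\mu$ grows at least linearly in $\|w\|_1$, while $\log\det S$ grows at most logarithmically. Also, $\Psi_\mu\to\infty$ as $S$ becomes singular. Thus $\Psi_\mu$ has a minimizer $w_\mu$.

The direction $d^\circ$ is feasible at $w_\mu$, so Proposition 3.1 gives $H_\mu(w_\mu)<14$. The Hessian is positive semidefinite on the support of $y_\mu$, so Proposition 3.2 gives $|\operatorname{supp}y_\mu|<s_0$. By (3.3), $w_\mu$ has a limit point $\bar w$ as $\mu\to0$. This point is dual feasible, has zero gap, and has fewer than $s_0$ nonzero multipliers. It certifies the value $v^*$ for the problem that keeps only the constraints in its support.

Let $\mathcal K$ be the solution set of that smaller problem. Since $\operatorname{tr}\varphi(S(\bar w))\le14r$, the kernel of $S(\bar w)$ has dimension at most $28r$. So $\mathcal K$ lies in a linear space of dimension $D=O(r^2)$.

We use the following Helly-type theorem [13]. If a finite family of convex sets in $\mathbb R^D$ meets in exactly one point, then some subfamily of at most $2D$ members meets in exactly that point. When the solution of (1.1) is unique, apply this to $\mathcal K$ and the constraint half-spaces. It shows that $2D=O(nr)$ further constraints restore uniqueness. ∎

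The count cannot be improved, apart from the logarithm.

**Theorem 3.4.** *Let $1\le r\le n/2$ with $n-r$ even, and let $4\le\kappa\le\sqrt n$. There is an instance with the constraints $X_{ij}\ge0$, $i<j$, that satisfies Assumption 2.1 with $m_0=0$ and has the following property. Every subfamily of constraints with the same optimal value has at least $nr/2+n\kappa^2/256$ members.*

*Proof.* Let $p=(n-r)/2\ge n/4$, and let $\mathbf 1$ denote an all-ones block. With block sizes $r,p,p$, take

$$
C=\begin{pmatrix}0&\mathbf 1/n&\mathbf 1/n\\ \mathbf 1/n&I&\kappa\mathbf 1/p\\ \mathbf 1/n&\kappa\mathbf 1/p&I\end{pmatrix}.
$$

Then $v^*=0$. The off-diagonal part of $C$ is an optimal multiplier matrix, with slack $0\oplus I$. Its row sums are at most $\kappa+1$, and its entries sum to at most $(n-r)\kappa+2r\le n\kappa$. So Assumption 2.1 holds with $\gamma=1$.

Consider a subfamily with optimal value zero. It is strictly feasible, so there is a symmetric $Z\ge0$ supported on it with $C-Z\succeq0$. The first $r$ diagonal entries of $C-Z$ vanish, and hence so do those rows. This forces $r(n-r)\ge nr/2$ nonzero multipliers.

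The last two diagonal blocks of $Z$ are entrywise nonnegative and are at most $I$ in the semidefinite order. By the Perron–Frobenius theorem, their norms are at most one. The corresponding blocks of $C-Z$ are therefore at most $2I$, which gives $\|\kappa\mathbf 1/p-Z_{23}\|_2\le2$. It follows that

$$
e^TZ_{23}e\ge p(\kappa-2)\ge p\kappa/2,\qquad\|Z_{23}\|_F\le\kappa+2\sqrt p\le4\sqrt p .
$$

By the Cauchy–Schwarz inequality, $Z_{23}$ has at least $p\kappa^2/64\ge n\kappa^2/256$ nonzeros. ∎

### 3.3. Subroutines in linear memory

Call a computation *small* if it takes poly time and $O(sL)$ bits of workspace. Small computations may call one another to any fixed depth. In this subsection, "approximate" means to within $2^{-cL}$ for any prescribed constant $c$.

**Lemma 3.5.** *Let $\kappa\le n$ and $p=O(s)$. Suppose that every coefficient below is an $O(L)$-bit number produced on demand by a small computation. Then the following tasks are small.*

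*(a) Compute a determinant of order $p$ exactly.*

*(b) Decide whether a symmetric matrix $K$ of order $p$ is positive definite. If it is not, approximate a vector $z$ with $\|z\|_\infty=1$ and $z^TKz\le0$.*

*(c) Approximately minimize a linear function of $p$ variables subject to poly many linear inequalities and a linear matrix inequality of order at most $n$. Here the feasible set must have radius $2^{O(L)}$, and a point must be given at which all slacks and slack eigenvalues are at least $2^{-O(L)}$.*

*(d) For a matrix $M$ with $p$ rows and poly many columns, find a probability vector $\pi$ with at most $p+1$ nonzeros that approximately minimizes $\max_i(M\pi)_i$.*

*Proof.* (a) Scale the matrix $K$ to be integral. Its determinant then has $O(pL)$ bits. Modulo a prime larger than $p$, compute $\operatorname{tr}K^j$ for $j\le p$ by repeated multiplication of unit vectors. Newton's identities give the determinant modulo that prime. This uses $O(p)$ residues. It suffices to take $O(pL)$ primes of $O(L)$ bits, combined one at a time by Chinese remaindering. By Cramer's rule, we can therefore also approximate each entry of an inverse.

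(b) Compute the leading principal minors $\det K_j$. If they are all positive, then $K\succ0$. Otherwise let $j$ be the first index with $\det K_j\le0$. Take $z=\operatorname{adj}(K_j)e_j$, padded with zeros. Then $z_j=\det K_{j-1}>0$ and $z^TKz=\det K_j\det K_{j-1}\le0$. One pass over the cofactors finds the largest modulus, and a second pass normalizes and rounds them.

(c) Use two-phase short-step path following with the logarithmic barrier [17, Chapter 3]. If the barrier parameter is $\vartheta$, which is poly here, the method takes $O(\sqrt\vartheta\,L)$ Newton steps and stores a constant number of vectors in $\mathbb R^p$. Each step is computed by (a).

It remains to check the precision. On both paths the barrier gradient $g$ has norm $2^{O(L)}$. Let $\Sigma(x)$ be the block-diagonal matrix of all slacks, and let $x_0$ be the given point. Then

$$
\operatorname{tr}\big(\Sigma(x)^{-1}\Sigma(x_0)\big)=\vartheta-g^T(x_0-x)\le2^{O(L)}.
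$$

So all slacks are at least $2^{-O(L)}$ on and near the paths. Since the feasible set is bounded, the Hessian eigenvalues lie between $2^{-O(L)}$ and $2^{O(L)}$. Working with $O(L)$ bits therefore perturbs each Newton step negligibly in the local norm.

(d) Apply (c) to maximize $v$ over probability vectors $x\in\mathbb R^p$, subject to $\sigma_j:=(M^Tx)_j-v\ge0$ and $v\ge-\|M\|_{\max}-2$. Let $M$ have $m'$ columns. At the central point with barrier weight $\tau$, put $\pi_j=\tau/\sigma_j$. Stationarity in $v$ and in $x$ gives

$$
e^T\pi\ge1,\qquad(M\pi)_i\le v\,e^T\pi+\tau(m'+p)\quad\text{for all }i.
$$

After normalization, $\pi$ is thus optimal within $\tau(m'+p)$. Further Newton steps approximate the central point, and each $\pi_j$ can then be approximated on demand.

Now read the columns one at a time. Whenever $p+2$ weighted columns are held, append a coordinate $1$ to each and apply (b) to their Gram matrix. This approximates an affine dependence. Move the weights along it until one vanishes. The step length is at most the total weight, so each elimination changes $M\pi$ and $e^T\pi$ only by a rounding error. There are poly many eliminations, and we renormalize at the end. ∎

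The next lemma explains why $nk$ rows suffice in (2.4).

**Lemma 3.6.** *If $y\ge0$, $S\succ0$ and $\Phi(w)\le32$, then $\|F_2\|_F^2\le16n^2$. Moreover, for every $d$,*

$$
\tfrac12\|F^TE(d)F_1\|_{\max}\le\|d\|_S\le4n\|F^TE(d)F_1\|_{\max}+32n^2\|d\|_1 .
$$

*Proof.* The first claim is trivial if $k=n$. Otherwise fix $j\notin J$, and let $W'$ be the principal submatrix of $W$ on $J\cup\{j\}$. The $j$-th diagonal entry of $F_2F_2^T$ is $\xi=\det W'/\det W_{JJ}$. By the stopping rule for the exchanges, every diagonal entry of $(W')^{-1}$ is at most $2/\xi$. Hence $\xi\le2(k+1)\lambda_1(W')$.

By Proposition 3.2, $W$ has at most $k$ eigenvalues above $8$. Interlacing gives $\lambda_1(W')\le8$, so $\xi\le16n$. Summing over $j$ proves the first claim.

Since $\frac12W\preceq S^{-1}\preceq2W$, the quantities $\|d\|_S$ and $\|F^TE(d)F\|_F$ agree within a factor of two. Split $F^TE(d)F$ into blocks and use $\|F_2^TE(d)F_2\|_F\le16n^2\|d\|_1$ to obtain the second claim. ∎

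### 3.4. Complexity analysis

**Theorem 3.7.** *Let Assumption 2.1 hold with given $r,\kappa,\gamma$. Suppose that $\kappa\le n$ and $\|C\|_2\le n\kappa\gamma$, and let $0<\varepsilon\le1/2$. Algorithm 2.1 is deterministic, runs in time polynomial in $n,m,L$, and uses*

$$
O\big((m_0+nr+n\kappa^2\log n)\,L\big)
$$

*bits of workspace. It returns a dual feasible $w$ with $O(s)$ nonzeros and $\operatorname{gap}(w)\le\varepsilon\gamma$. It also returns a matrix $R$ with at most $128r$ rows such that $X=R^TR$ satisfies*

$$
|\operatorname{tr}X-1|\le\varepsilon,\qquad\mathcal A(X)\ge b-\varepsilon e,\qquad|\langle C,X\rangle-v^*|\le\varepsilon\gamma .
$$

*Proof.* As before, $\gamma=1$. A *stage* consists of the iterations with one value of $\mu$.

*Progress of one step.* Consider an iterate with $H_\mu\le32$. By (3.3) and $\mu\le4\kappa n$,

$$
\|y\|_1,\quad\operatorname{gap}(w),\quad|u|,\quad\|S\|_2\quad\text{are all }O(\kappa n).\tag{3.4}
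$$

With its rounded test, the safeguard acts whenever $\lambda_1(S)<\alpha\mu/4$, and only when $\lambda_1(S)\le\alpha\mu/2$. It raises $\operatorname{gap}/\mu$ by $\alpha/4$ and does not raise $\Phi$. It lowers the barrier term by at least $\alpha\log(3/2)$. Thus it decreases $\Psi_\mu$, and afterwards $S\succeq(\alpha\mu/4)I$.

The first three derivatives of $\varphi$, and of $\chi$ on $[0,\infty)$, are poly. By the divided-difference formulas, the derivatives of $\Phi$ of order $j=2,3$ along $d$ are at most $\mathrm{poly}\cdot\|d\|_1^j$ in absolute value. Those of $-\log\det S$ at $w+td$ are at most $16\|d\|_S^j$ when $t\|d\|_S\le1/2$. Both kinds of step have $\|d\|_1+\|d\|_S\le\mathrm{poly}$:

- An accepted add step has $\Gamma(d)\le\alpha/2$. Its slope is therefore at most $-\alpha/2$, and Lemma 3.6 bounds $\|d\|_S$.
- A drop direction exists by Proposition 3.2, and it has $\|d\|_1\le m$. Its negative curvature forces $\alpha\|d\|_S^2\le-d^T\nabla^2\Phi\,d\le\mathrm{poly}$.

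Taylor's theorem now gives $t_0=1/\mathrm{poly}$ and $\sigma=1/\mathrm{poly}$, both at most one, with the following properties. Every step has $t\|d\|_S\le1/4$. A step of length $t_0$ decreases $\Psi_\mu$ by at least $2\sigma$. A shorter drop step does not increase $\Psi_\mu$, and it removes an index from the support.

The first three derivatives of $\Psi_\mu$ are $2^{O(L)}$ near the iterate. With $O(L)$ bits, rounding and the sign test therefore cost at most $\sigma/(4m)$ per step. Consequently

$$
\Psi_\mu(w)+\frac{\sigma}{2m}|\operatorname{supp}y|\tag{3.5}
$$

decreases by at least $\sigma/(4m)$ in every add or drop step.

*The invariant.* We show by induction that $H_\mu\le28$ at the start of each stage and that $H_\mu\le32$ throughout. We have

$$
v^*=b^Ty^*+\lambda_1(C-\mathcal A^*(y^*))\le\lambda_1(C)+2\kappa n .
$$

So the initial gap is at most $4\kappa n$. Initially $\Phi\le1$ by (2.2), and hence $H_\mu\le2$.

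A step changes $S$ by at most a factor of two in the semidefinite order, and $\mu\ge\delta/28$ always holds. By (3.4) at the preceding iterate, the spectrum of each new slack lies between $\min\{1,\alpha\mu/8\}$ and $O(\kappa n)$. For large $c_2$ this gives $|\Psi_\mu-H_\mu|\le1$.

A stage thus starts with $\Psi_\mu\le29$. By (3.5), $\Psi_\mu\le30$ during the stage, so $H_\mu\le31$. Since also $\Psi_\mu\ge-1$, the stage has $O(m/\sigma)$ steps.

Suppose that $H_\mu\ge14$ when step 3 is reached. By (3.4), the direction $d^\circ$ of Proposition 3.1 lies in $\mathcal P$ for large $c_3$. By that proposition and Lemma 3.6, $\Gamma(d^\circ)\le0$, so the add step is accepted. A stage therefore ends only when $H_\mu<14$. Halving $\mu$ then gives $H_{\mu/2}\le28$, which closes the induction.

There are $O(\log(n/\delta))$ stages, and the last one ends with $\operatorname{gap}(w)\le14\mu\le\delta$. An add step occurs only when $|\operatorname{supp}y|<s_0$. So the support never exceeds $s_0+2nk+2=O(s)$.

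*Primal recovery.* Write an optimal solution as $X^*=FUU^TF^T$. By (2.1),

$$
\|U\|_F^2=\langle W^{-1},X^*\rangle\le2\delta .
$$

Split $FU=F_1U_1+F_2U_2$. Lemma 3.6 gives $\|F_2U_2\|_F\le6n\sqrt\delta\le1$. Since $\|FU\|_F=1$, the matrix $Y=U_1U_1^T$ satisfies $\operatorname{tr}Y\le1$ and

$$
\|F_1YF_1^T-X^*\|_*\le18n\sqrt\delta .
$$

As $\|C\|_2\le n^2$, the computed solution of (2.5) has $t=O(n^3\sqrt\delta)$. This bounds the infeasibility and gives $\langle C,X\rangle\le v^*+t$. In the other direction,

$$
\langle C,X\rangle\ge(y^*)^T\mathcal A(X)+u^*\operatorname{tr}X\ge v^*-t(\|y^*\|_1+|u^*|)\ge v^*-3n^2t .
$$

For large $c_1$, all errors are below $\varepsilon$, including that from rounding $R$.

*Workspace and time.* Between iterations we store $u$, $\mu$, and the $O(s)$ nonzeros of $y$ with their indices. Entries of $S$, $G_1$ and $G_2$ are computed from these and the input. Lemma 3.5(a) approximates $\log\det S$.

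The spectra of $G_1$ and $G_2$ lie in an interval $[-\Lambda,\Lambda]$ with $\Lambda=\mathrm{poly}$, and $\varphi$ is analytic in the strip $|\operatorname{Im}t|<\pi/\beta$. A Chebyshev interpolant of degree $O(\beta\Lambda L)$ therefore approximates $\varphi$ on this interval [22, Theorem 8.2]. Its coefficients are explicit cosine sums. Its trace at $G_j$ is found by running the three-term recurrence on each unit vector, which uses $O(n)$ words and amplifies rounding errors only polynomially. Hence evaluating $\Psi_\mu-v^*/\mu$ is small. By finite differences, so is evaluating any entry of its gradient or Hessian.

The individual steps are then small as well:

- The initialization and the safeguard use Lemma 3.5(b).
- The drop direction comes from Lemma 3.5(b), applied to the rounded Hessian on $\operatorname{supp}y$ plus $I/(2n)$.
- The search for $J$ makes $O(kL)$ exchanges, because each one doubles a determinant lying between $2^{-O(kL)}$ and $2^{O(kL)}$. Each entry of $F$ is obtained from minors of $W$ and a square root.
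- The add step is Lemma 3.5(d) with $p=2nk+1$.
- Problem (2.5) has $O(k^2)=O(nr)$ variables. After we impose a bound $t\le2^{O(L)}$, Lemma 3.5(c) applies from $Y=I/(2k)$ and a large $t$.

These computations are nested to a fixed depth and are called poly many times. ∎

## 4. Examples

### 4.1. Entrywise bounds on correlation matrices

For the following problems, the bounds on the multiplier in Assumption 2.1 follow from the spectral gap. The family includes the max-$K$-cut relaxation [10], for which $a=1/(K-1)$.

**Proposition 4.1.** *Consider minimizing $\langle C,X\rangle$ over $X\succeq0$ with $\operatorname{diag}X=e$ and $X_{ij}\ge l_{ij}$ for $i<j$, where $-1\le l_{ij}\le-a<0$. Let $X^*$ be a solution of rank $r<n$ with smallest positive eigenvalue $\lambda$. Suppose that some optimal slack has $\lambda_{r+1}\ge\gamma>0$. Then the problem in the variable $X/n$ satisfies Assumption 2.1 with $m_0=2n$ and*

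$$
\kappa=\frac3a\Big(\frac{\|C\|_\infty}\gamma+1+\sqrt{n/\lambda}\Big).
$$

*Proof.* Let $\Pi$ project onto the range of $X^*$, and put $C'=C-\gamma(I-\Pi)$. The given slack is at least $\gamma(I-\Pi)$, so the cost $C'$ has the same optimal value as $C$. Since $\Pi_{ii}\le1/\lambda$, we have $\|\Pi\|_\infty\le\sqrt{n/\lambda}$. Hence $\|C'\|_\infty\le\rho:=a\kappa\gamma/3$.

Relax the bounds to $X_{ij}+t_i+t_j\ge l_{ij}$ with $t\ge0$, and minimize $\langle C',X\rangle+(2\rho/a)\sum_it_i$. Given a feasible $(X,t)$, let $D$ be diagonal with $D_{ii}=(1+t_i/a)^{-1}$. Then $DXD+I-D^2$ satisfies the original constraints, and its cost exceeds $\langle C',X\rangle$ by at most $(2\rho/a)\sum_it_i$. So the relaxation does not change the optimal value.

The relaxed problem is strictly feasible. It therefore has optimal multipliers $y_{ij}\ge0$ with $\sum_jy_{ij}\le2\rho/a$ for each $i$, and a slack $S'\succeq0$. These multipliers are also optimal for $C$, with slack $S^*=S'+\gamma(I-\Pi)$. The equations $(S^*X^*)_{ii}=0$ bound each diagonal multiplier in absolute value by $\rho+\rho/a$. The total $\ell_1$ norm is thus at most $3n\rho/a$, and $\|\sum y_{ij}A_{ij}^2\|_2\le\rho/(2a)$. Scaling $X$ changes neither the multipliers nor the slack. ∎

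### 4.2. Relaxation of clustering problems

The Peng–Wei relaxation [19] minimizes $\langle C,X\rangle$, where $C_{ij}=\|x_i-x_j\|_2^2$, subject to

$$
Xe=e,\qquad\operatorname{tr}X=K,\qquad X\ge0,\qquad X\succeq0 .
$$

Suppose that there are $K\ge2$ clusters of equal size with means $c_a$, and that $K<n$. Write $x_i=c_a+\xi_i$ for a point in cluster $a$. Assume that

$$
\|\xi_i\|_2\le1,\qquad4+\sqrt{3K}\le\|c_a-c_b\|_2\le\Delta\quad(a\ne b).
$$

We use a dual certificate of the type introduced in [2]. Let $\Pi$ project onto the span of the cluster indicators, and let $\Xi$ have rows $\xi_i^T$. Put $\zeta_i=\|\xi_i\|_2^2+3K/2$. Set $Z_{ij}=0$ within clusters. For $i,j$ in different clusters $a,b$, set

$$
Z_{ij}=\|c_a-c_b\|_2^2+2(c_a-c_b)^T(\xi_i-\xi_j)-3K\in[0,2\Delta^2].
$$

Direct expansion and $\Pi\Xi=0$ give

$$
C+3nI-\zeta e^T-e\zeta^T-Z=3n(I-\Pi)-2\Xi\Xi^T\succeq n(I-\Pi).
$$

This slack annihilates $\Pi$, and $\langle Z,\Pi\rangle=0$. So the certificate is optimal. After normalization, Assumption 2.1 holds with $m_0=2n$, $r=K$, $\gamma=n$ and $\kappa=O(\Delta^2)$. For fixed $K$ and $\Delta$, Algorithm 2.1 therefore uses $O(n\log n)$ words, although $\Theta(n^2)$ nonnegativity constraints are active at the solution.

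## 5. Conclusions

The Barvinok–Pataki bound [18] says that an SDP with few constraints has a solution of low rank. Theorems 3.3 and 3.4 give a quantitative converse: a low-rank SDP with a well-conditioned dual solution needs few constraints. Theorem 3.7 shows that such a problem can be solved to high accuracy in polynomial time, with workspace proportional to that number of constraints.

The results have three limits. The objective is linear, so terms such as $\|X\|_1$, whose multipliers can be dense by necessity, are not covered. Theorem 3.4 bounds the number of constraints, and not the memory of an arbitrary algorithm. The running time is a polynomial of high degree with large constants, and we make no claim of practical speed.
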